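# Provable Sign Recovery for Expansive Networks in Privacy-Preserving Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Lu and Ren showed that modular wraparound in secure inference enables cryptanalytic model extraction. For sign recovery, they derived the best probing direction under a random model of the downstream derivatives. When the width $d$ is much larger than the input dimension $d_0$, even that probe is close to a coin toss. We improve on their result in three ways.

- First, we replace the statistical vote by an exact identity. A wraparound breaks each boundary of the next layer into two pieces, whose extensions meet at a known distance on the active side. For any depth and widths, and for almost all weights, the resulting test never returns a wrong sign.
- Second, we prove that the test succeeds on networks with Gaussian weights, of any fixed depth and any polynomial expansion. The failure probability is an arbitrary inverse polynomial, and the expected cost is $\tilde O(d^{1/4}+\sqrt d/d_0)$ queries per sign. One wraparound point suffices up to $d=d_0^{4-o(1)}$. The guarantee tolerates adversarial errors of inverse-polynomial size, so it covers truncation and smooth activations.
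- Third, we show that no better use of derivatives could achieve this. With one wide hidden layer and errors of that size, unlimited gradient queries recover only a $1/2+o(1)$ fraction of the signs.

**Keywords:** Model Extraction, Privacy-Preserving Machine Learning, Sign Recovery, Expansive Neural Network

## 1 Introduction

Cryptanalytic extraction reconstructs a neural network from queries, one layer at a time. The weights of each neuron are first found up to a sign. That sign must then be determined, since one mistake corrupts the input of every later layer.

Carlini et al. [4] needed exponential time for this step in expansive networks. Rolnick and Kording [11] obtained signs from the bends of next-layer boundaries. They assume that the required boundaries intersect, and they prove no query bound. Canales-Martínez et al. [2] gave a linear-algebraic method (SOE) for contractive layers and the Neuron Wiggle heuristic for the others. Foerster et al. [5] found that additional votes do not always help this heuristic, and Liu et al. [8] combined it with SOE. In the hard-label setting, the statistical test of [3] was recently improved by Ito et al. [7] and Tang et al. [12], while Ma et al. [9] treated expansive PReLU networks.

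The closest work is that of Zhang et al. [15] on privacy-preserving machine learning (PPML). In this setting a pre-activation that leaves the representable range wraps around, and the output jumps. They decide a sign by comparing directional derivatives on the two sides of such a jump. Their Theorems 5–7 compute the success probability of the comparison and find the direction that maximizes it. The same direction appears in the later analysis of Ayma et al. [1]. Two challenges remain.

**Challenge 1: The Advantage Vanishes with Expansion.** A probe has $d_0$ degrees of freedom with which to silence $d-1$ competing neurons. In the first layer, with equal variances on the two sides, the formula of [15] gives an average success probability of at most $1/2+d_0/(2d)$ (Proposition 1).

**Challenge 2: The Guarantee Concerns a Model of the Derivatives.** The analysis in [15] takes the downstream derivatives on the two sides to be independent. Amplification by voting also needs independence between points. In a network all these derivatives come from the same weights, so the analysis does not prove that voting converges to the right sign.

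### 1.1 Our Contributions

**An Exact Sign Test.** At a wraparound, both the value and the slope of a neuron jump, and the ratio of the jumps is known. We show that this ratio is visible in the boundaries of the next layer, whatever the deeper layers do (Theorem 3). Looking at the next layer is an idea of [11,4]. The new ingredient is an identity that lets a single broken boundary certify a sign, without recovering any next-layer weights.

**A Guarantee for Random Networks.** Our main result, Theorem 4, gives success probability $1-d^{-K}$ for any constant $K$. It applies to every hidden neuron, with arbitrary biases. We prove that the necessary wraparound points and boundaries exist and are found. For fixed depth, a ring of $O(\log d)$ bits suffices for all eight activations studied in [15].

**A Barrier for Derivative-Based Methods.** Theorem 2 shows that, under the same errors, gradients cannot determine the signs of a wide one-hidden-layer network. Neither can the outputs of that network without wraparound. Our method needs six queries per sign in this case.

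Table 1: Sign recovery in an expansive layer.

| Work | Evidence used | Guarantee |
|---|---|---|
| SOE [2] | Derivatives | Not applicable (needs full rank) |
| [2,8,3,7,12] | Votes, possibly with SOE | Statistical or empirical |
| [11] | Bends of later boundaries | Exact if the boundaries intersect |
| [15] | Optimal probe | $1/2+O(d_0/d)$ per point (see Proposition 1) |
| **This work** | Broken boundaries | $1-d^{-K}$, from one point if $d_0\ge d^{1/4}\ln^4 d$ |

## 2 Preliminaries

### 2.1 Basic Definitions and Notations

We use the real-valued model of [15], measuring all values in units of the representation bound $T_{\max}$. Fix $0\le\alpha<1$ and put
$$\omega(y)=y-2\left\lfloor \tfrac{y+1}{2}\right\rfloor\in[-1,1),\qquad \sigma(y)=\max\{\omega(y),\alpha\omega(y)\}.$$

**Definition 1.** *A network with $r$ hidden layers maps $h^{(0)}=x\in(-1,1)^{d_0}$ to $f(x)=\omega(z^{(r+1)})$, where*
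$$z^{(k)}=W^{(k)}h^{(k-1)}+b^{(k)}\in\mathbb R^{d_k},\qquad h^{(k)}=\sigma(z^{(k)}).$$

We use only one output coordinate, so $d_{r+1}=1$. The Jacobian of $h^{(k)}$ with respect to $x$ is $J^{(k)}$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\Pi_E$ for the orthogonal projection onto $E$.

**Definition 2.** *A neuron with pre-activation $z$ has state $\lfloor z\rfloor$ and margin $\operatorname{dist}(z,\mathbb Z)$. An input is a critical point of the neuron if $z$ is an even integer, and a wraparound point if $z$ is an odd integer.*

The network is affine on any set where all states are constant.

**Definition 3.** *A Gaussian network has $d_1=\dots=d_r=d$ with $d_0\le d\le d_0^K$. Its biases are arbitrary fixed numbers. Its weights are independent, and those of layer $k$ have law $\mathcal N(0,g_k^2/d_{k-1})$.*

The numbers $r,\alpha,K$ and $g_k>0$ are fixed, and $d$ is sufficiently large. The positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, depend only on these fixed numbers.

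**Definition 4.** *An $\varepsilon$-oracle evaluates the network, but may add an arbitrary error of size at most $\varepsilon$ to every input coordinate, pre-activation, activation and output.*

This includes input rounding and truncation. It also includes ELU, Softplus, Swish, GELU and Mish. Each is within a constant of ReLU on all of $\mathbb R$, which is an error of $O(1/T_{\max})$ in our units. The same holds for SELU once its scale factor is moved into the next layer.

### 2.2 Adversarial Goals and Assumptions

The task is the raw-output sign-recovery problem of [15, Section 5.1].

- **Known layers.** The architecture and layers $1,\dots,i-1$ are known.
- **Known signatures.** For each neuron $l$ of layer $i$, the attacker knows an affine function $\hat z_l$ of $h^{(i-1)}$. It equals $s_lz_l^{(i)}$ up to an even integer, where $s_l\in\{\pm1\}$ is unknown.
- **Queries.** The attacker may query an $\varepsilon$-oracle anywhere in the domain. Its own computations are exact.

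The goal is the sign $s=s_j$ of a target neuron $j$ in layer $i$.

### 2.3 Parameters

Let $d^{-K}\le\delta\le1/d$ be the desired failure level. We set
$$L=\ln d,\quad q=\min\{d_0/L,\ d^{1/4}L^3\},\quad \gamma=\frac qd,\quad \theta=\frac{\gamma}{L^2},\quad N=\left\lceil\frac{\sqrt d\,L^6}{q^2}\right\rceil.$$
The numerical tolerances are
$$\mu=\delta^2d^{-3},\qquad \kappa=\mu/d,\qquad \nu=\delta d^{-2},\qquad \eta=\delta d^{-4r-2}.$$

## 3 Wraparound Windows Search

Our queries lie in small rectangles centered at wraparound points.

**Definition 5.** *A window is an affine map $x(t,\zeta)=x^*+tu+\zeta v$ from $[-2,2]\times[-\theta,\theta]$ into the input domain with two properties. The target pre-activation equals a fixed odd integer minus $\zeta$. All other neurons of layers $1,\dots,i$ keep their states.*

The target is active on the side $\zeta>0$. For $\pm\zeta>0$ we have
$$h^{(i)}=a_0+ta_1+\zeta a_2+y^\pm(\zeta)e_j,\qquad y^+(\zeta)=1-\zeta,\quad y^-(\zeta)=-\alpha(1+\zeta),\tag{1}$$
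where $a_0,a_1,a_2$ vanish in coordinate $j$.

Algorithm 1 finds a window without making queries. It enlarges the window by holding fixed the neurons that are about to change state, a variant of the freezing idea in [2].

**Algorithm 1** Window Search Algorithm

1. Draw $\lfloor d/L^2\rfloor$ uniform points of $[-\frac12,\frac12]^{d_0}$. Let $x$ be the first at which $\hat z_j$ is within $\theta$ of an odd integer $o$. Fail if there is none.
2. Collect the gradients at $x$ of the other pre-activations in layers $1,\dots,i$ whose margin is below $\gamma$. Let $E$ be their orthogonal complement.
3. Set $p=\Pi_E\nabla\hat z_j(x)$, and fail if $p=0$. Set $v=-p/|p|^2$ and $x^*=x+(\hat z_j(x)-o)v$.
4. Set $u=\theta\,\Pi_{E\cap p^\perp}\xi$ for a fresh standard Gaussian vector $\xi$. Return $(x^*,u,v)$.

The unknown signs affect the result only by multiplying $v$ by $s$. Thus the attacker's second coordinate is $\hat\zeta=s\zeta$. Our analysis uses the true coordinate $\zeta$.

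**Theorem 1.** *Run Algorithm 1 independently $N$ times on a Gaussian network. With probability $1-O(\delta)$, every run gives a window and the following hold.*

1. *On each window, all other neurons of layers $1,\dots,i$ have margin at least $\mu$.*
2. *In each window, $|a_0|\asymp\sqrt d$, $|a_1|\asymp\theta\sqrt d$ and $|a_2|\le C\sqrt d$.*
3. *The vectors $a_0$ of any two windows have Gram matrix $\succeq cdI$.*

All proofs are in Appendix A.

## 4 Limits of Derivative-Based Sign Recovery

Let $A=W^{(i)}J^{(i-1)}(x^*)$ and $\mathrm{SIR}(v)=(A_jv)^2/\sum_{l\ne j}(A_lv)^2$. Theorem 5 of [15] assumes independent Gaussian downstream derivatives and fully active competing neurons. With equal variances on the two sides, it gives the success probability
$$\frac2\pi\arctan\sqrt{\frac{\mathrm{SIR}(v)+1}{\alpha^2\,\mathrm{SIR}(v)+1}}.\tag{2}$$
Their Theorem 7 maximizes this at $v=A^\dagger e_j$.

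**Proposition 1.** *For every $v$, the value (2) is at most $(1+\lambda_j)/2$, where $\lambda_j=(AA^\dagger)_{jj}$. Moreover, $\sum_j\lambda_j\le d_0$.*

In the first layer $A$ does not depend on the point. At least half of that layer's neurons therefore need $\Omega((d/d_0)^2)$ independent votes in this model. The next theorem concerns actual networks and allows any processing of the derivatives.

**Theorem 2.** *Take a Gaussian network with $r=1$ and zero biases. Let the signs $s_l$ be uniform and independent of each other and of the weights, and let $0<\varepsilon<1$. There are oracles for the gradient of $z^{(2)}$, and for the output of the same network without wraparound, each accurate to $\varepsilon$ per coordinate, with the following property. Any attacker with unlimited access to these two oracles recovers an expected fraction of at most*
$$\frac12+C\sqrt{\frac{d_0\ln(d/\varepsilon)}{d}}$$
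*of the signs.*

Wherever $f$ is differentiable, $\nabla f=\nabla z^{(2)}$. For $d\ge d_0^{1+c}$ and inverse-polynomial $\varepsilon$, the bound is $1/2+o(1)$. A successful attack in this regime must use the jumps themselves.

## 5 Sign Recovery

### 5.1 Exact Sign Recovery

The two branches in (1) satisfy
$$y^+(\zeta)-y^-(\zeta)=(1-\alpha)(\Delta-\zeta),\qquad \Delta=\frac{1+\alpha}{1-\alpha}.\tag{3}$$
Their extensions therefore agree on the *focal line* $\zeta=\Delta$. In the attacker's coordinates this line is $\hat\zeta=s\Delta$, so its position reveals $s$. It lies far outside the window and is never queried.

By (1), the next layer receives
$$z^{(i+1)}=U+tV+\zeta Z+y^\pm(\zeta)Y,\tag{4}$$
where $U=W^{(i+1)}a_0+b^{(i+1)}$, $V=W^{(i+1)}a_1$, $Z=W^{(i+1)}a_2$, and $Y$ is column $j$ of $W^{(i+1)}$. The vectors $U,V,Z$ do not involve $Y$.

**Definition 6.** *A pattern $\pi$ assigns a state to every neuron after layer $i$. It makes the output an affine function $G_\pi$ of $z^{(i+1)}$. Substituting (4) gives an affine function $P^\pm_\pi(t,\zeta)$ on $\mathbb R^2$, called a piece.*

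*A trace is a difference $D$ of two pieces from the same side with $\partial_tD\ne0$. Its root $R_D(\zeta)$ is the solution $t$ of $D(t,\zeta)=0$.*

Subtracting adjacent pieces is the usual way to expose the boundary between them [4,1]. The attacker does not know which pieces are adjacent, or which neuron a trace belongs to. Part 2 below shows that this knowledge is unnecessary.

**Theorem 3.** *Consider a network of any depth and widths, and a window of any half-width $0<\theta<1$.*

1. *Let $i<r$. Fix a neuron $l$ of layer $i+1$ and an even integer $m$. Suppose each of the traces $D^+,D^-$ comes from two patterns that differ only in whether $l$ has state $m$ or $m-1$. Then $R_{D^+}(\Delta)=R_{D^-}(\Delta)$. The other states may differ arbitrarily between the two sides.*
2. *Let $i<r$, and fix all parameters except $Y$. For $Y$ outside a countable union of hyperplanes, all traces $D^+,D^-$ from opposite sides satisfy $R_{D^+}(-\Delta)\ne R_{D^-}(-\Delta)$.*
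3. *Let $i=r$. For any pieces from opposite sides, $P^+-P^-$ is congruent modulo $2$ to $0$ on $\zeta=\Delta$, and to $2(1+\alpha)Y$ on $\zeta=-\Delta$.*

So, for almost all weights, any two opposite traces that meet on a line $\hat\zeta=\pm\Delta$ certify the sign. No distribution on the weights is needed.

### 5.2 Sign Recovery under Finite Precision

Algorithm 2 looks for such a pair on successively finer grids.

**Algorithm 2** Sign Recovery Algorithm

To *measure* a side $\pm$ at $t$, query the three points $(t,\hat\zeta)=(t,\pm\kappa)$, $(t+\kappa,\pm\kappa)$, $(t,\pm2\kappa)$ and interpolate an affine function.

1. Obtain $N$ windows from Algorithm 1.
2. If $i=r$, measure both sides of one window at $t=0$. Return a sign $\hat s$ for which their difference at $(0,\hat s\Delta)$ is within $\eta$ of an even integer.
3. If $i<r$, do the following for $n=1,\dots,\lceil\log_2(q/\delta)\rceil$.
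   - Measure both sides of every window at all $t\in2^{-n}\mathbb Z\cap[-1,1]$.
   - On each side, subtract the measurements at neighboring grid points. Keep the differences whose slope in $t$ has absolute value at least $\nu$.
   - If two kept differences from opposite sides of one window have roots within $\eta$ at $\hat\zeta=\hat s\Delta$ for some $\hat s\in\{\pm1\}$, return $\hat s$.
4. If no sign was returned, report failure.

**Theorem 4 (Main theorem).** *Consider any hidden neuron of a Gaussian network, and let $\varepsilon\le\delta^5d^{-4r-12}$. With probability $1-O(\delta)$ over the weights and the attacker's coins, Algorithm 2 returns the correct sign against every $\varepsilon$-oracle.*

*The algorithm runs in polynomial time, and its expected number of queries is*
$$O\!\left(d^{1/4}\ln^4d+\frac{\sqrt d}{d_0}\ln^8d\right).$$
*It uses a single wraparound point if $d_0\ge d^{1/4}\ln^4d$. In the last hidden layer it uses a single point and six queries, for every expansion.*

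Since $K$ is arbitrary, a union bound gives all $rd$ signs with any inverse-polynomial failure probability. For $d\ge d_0^{8/7+c}$, the query count is also polynomially below the $\Omega((d/d_0)^2)$ votes of Section 4.

The exponent $1/4$ has a simple explanation. Along a window, each next-layer pre-activation moves by about $\theta$, so about $d\theta$ of them cross a critical value. The wraparound shifts each one by about $d^{-1/2}$, so a fraction $\theta\sqrt d$ of these crossings appear on both sides. Pairs therefore occur once $d\theta$ exceeds roughly $d^{1/4}$.

## 6 Conclusion and Remarks

The size of a wraparound jump carries sign information that derivatives can miss. Reading it from the next layer gives an exact test for almost all networks, and a noise-tolerant guarantee for Gaussian networks of any polynomial expansion.

Our results concern the sign step with raw outputs and correctly recovered signatures. They do not cover the top-1 score setting of [15]. Theorem 4 is asymptotic: a 64-bit ring does not meet its unoptimized precision bound at the benchmark sizes of [15], and voting may use fewer queries at mild expansion. We report no experiments. For trained networks, Theorem 3 applies, but the probability of finding a matching pair remains open.

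## References

1. Ayma, M., Vizár, D., Masinelli, G.: Cryptanalytic extraction of deeper quantized neural networks beyond float64. arXiv:2612.07540 (2026)
2. Canales-Martínez, I.A., Chávez-Saab, J., Hambitzer, A., Rodríguez-Henríquez, F., Satpute, N., Shamir, A.: Polynomial time cryptanalytic extraction of neural network models. In: EUROCRYPT 2024
3. Carlini, N., Chávez-Saab, J., Hambitzer, A., Rodríguez-Henríquez, F., Shamir, A.: Polynomial time cryptanalytic extraction of deep neural networks in the hard-label setting. In: EUROCRYPT 2025
4. Carlini, N., Jagielski, M., Mironov, I.: Cryptanalytic extraction of neural network models. In: CRYPTO 2020
5. Foerster, H., Mullins, R., Shumailov, I., Hayes, J.: Beyond slow signs in high-fidelity model extraction. In: NeurIPS 2024
6. Grillo, M., Montúfar, G.: Most ReLU networks admit identifiable parameters. arXiv:2605.03601 (2026)
7. Ito, A., Miura, T., Todo, Y.: End-to-end hard-label cryptanalytic model extraction using efficient sign recovery. arXiv:2609.21941 (2026)
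8. Liu, H., Siproudhis, A., Experton, S., Lorenz, P., Boura, C., Peyrin, T.: Navigating the deep: End-to-end extraction on deep neural networks. In: EUROCRYPT 2026
9. Ma, R., Chen, Y., Zhang, J., Yu, H., Wang, X.: Breaking slope and structure restrictions: Broadening hard-label cryptanalytic extraction of PReLU neural networks. Cryptology ePrint Archive, Paper 2026/1066
10. Nguyen, Q., Mondelli, M., Montúfar, G.: Tight bounds on the smallest eigenvalue of the neural tangent kernel for deep ReLU networks. In: ICML 2021
11. Rolnick, D., Kording, K.P.: Reverse-engineering deep ReLU networks. In: ICML 2020
12. Tang, S., Chen, Z., Su, Y., Gao, Z., Qin, L., Dong, X.: Normal Alignment: Improved cryptanalytic sign recovery on hard-label networks. arXiv:2609.18751 (2026)
13. Tropp, J.A.: User-friendly tail bounds for sums of random matrices. Found. Comput. Math. **12**, 389–434 (2012)
14. Vershynin, R.: High-Dimensional Probability. Cambridge University Press (2018)
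15. Zhang, W., Zhang, B., Lu, T., Ren, K.: Cryptanalytic extraction of neural networks for privacy-preserving machine learning. Cryptology ePrint Archive, Paper 2026/848

## A Proofs of Theorems

### A.1 Tools

A probability is *negligible* if it is $O(e^{-cL^2})$. An event holds *with overwhelming probability* (w.o.p.) if its complement is negligible. Polynomially many negligible terms sum to $o(\delta)$. When we condition on earlier layers, we assume that they satisfy the bounds already proved w.o.p.

Since $d_0\ge d^{1/K}$, the number $q$ exceeds every fixed power of $L$. The definitions also give
$$\theta\ge1/d,\qquad\theta\sqrt d\to0,\qquad N\le d,\qquad N\theta\to0,\qquad N\theta^2\sqrt d\ge L^2/d.\tag{5}$$

We use four standard facts.

**(F1)** If $\xi$ is Gaussian with any mean and variance at least $c$, the density of $\omega(\xi)$ lies between two positive constants. For variance exactly $c$ this follows by compactness, and convolution preserves it. In particular, $\operatorname{Var}\sigma(\xi)$ is bounded below, and $\xi$ has margin below $\rho$ with probability $O(\rho)$.

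**(F2)** A standard Gaussian $m\times n$ matrix has norm at most $C(\sqrt m+\sqrt n)$, except with probability $2e^{-(m+n)}$ [14]. Hence, w.o.p.,
$$\|W^{(1)}\|^2\le Cd/d_0,\qquad \|W^{(k)}\|\le C\ \ (k\ge2),\qquad \|J^{(k)}\|^2\le Cd_k/d_0\ \ (0\le k\le r).$$

**(F3)** For a fixed matrix $B$ and a standard Gaussian vector $\xi$, we have $\frac12\|B\|_F\le|B\xi|\le2\|B\|_F$, except with probability $2\exp(-c\|B\|_F^2/\|B\|^2)$ [14].

**(F4)** Let $X_l$ be independent positive semidefinite $n\times n$ matrices with $\|X_l\|\le R$ and $\sum\mathbb EX_l\succeq mI$. Then $\sum X_l\succeq\frac m2I$, except with probability $ne^{-m/(8R)}$ [13].

**Lemma 1.** *Fix an input $x$ with $|x|^2\ge d_0/16$. The following hold w.o.p.*

- *For $0\le k\le r$, $|h^{(k)}|^2\ge cd_k$ and $\|J^{(k)}\|_F^2\ge cd_k$.*
- *Every hidden pre-activation has gradient norm $\asymp1$.*
- *At most $Cq$ hidden neurons have margin below $\gamma$.*

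*Moreover, some neuron has margin below $\rho$ with probability $O(d\rho)$ plus a negligible term. This last bound and the bound on $|h^{(k)}|$ also hold after layer $i$ when a fixed vector of norm at least $c\sqrt d$ is fed into layer $i+1$.*

*Proof.* The case $k=0$ is immediate. Condition on the layers before $k$. The matrix $B=g_k(J^{(k-1)})^T/\sqrt{d_{k-1}}$ satisfies $\|B\|^2\le C/d_0$ and $c\le\|B\|_F^2\le d_0\|B\|^2\le C$. So (F3) gives the gradient bound in layer $k$.

The pre-activations of this layer are independent Gaussians of variance at least $c$. By (F1), a union bound gives the claim about $\rho$, and the Chernoff bound gives the claim about $\gamma$.

Likewise, w.o.p. at least $cd$ neurons have $\omega(z)\ge1/2$. Each contributes at least $1/4$ to $|h^{(k)}|^2$ and at least $c$ to $\|J^{(k)}\|_F^2$. This closes the induction. The arguments for $|h^{(k)}|$ and $\rho$ use only the norm of the incoming vector, which proves the final assertion. ∎

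The next proof follows the Hermite-expansion method used for neural kernels, as in [10].

**Lemma 2.** *Let $x_1,\dots,x_n$ be independent and uniform in $[-\frac12,\frac12]^{d_0}$, with $n\le d/L^2$. W.o.p., for $1\le k\le r$, the vectors $h^{(k)}(x_a)$ have Gram matrix $\succeq cdI$.*

*Proof.* Let $\phi\in[-1,1]^n$ list the outputs of one neuron at the $n$ points. The Gram matrix is a sum of $d$ matrices $\phi\phi^T$, each of norm at most $n$. They are independent given the points and the earlier layers. By (F4) it suffices to show that $\mathbb E\phi\phi^T\succeq cI$.

Let $k=1$. By Hoeffding's inequality, w.o.p. all $|x_a|^2\ge d_0/16$, and the matrix $Q$ of cosines between the points has off-diagonal entries of size at most $d_0^{-1/3}$. For $m\ge m_0=\lceil3K\rceil$, the entrywise power $Q^{\circ m}$ has absolute off-diagonal row sums at most $n/d\le1/2$. Thus $Q^{\circ m}\succeq I/2$.

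Write $\phi_a=\sigma(\lambda_a\xi_a+b)$, where $\xi\sim\mathcal N(0,Q)$ and $\lambda_a\in[g_1/4,g_1/2]$. Let $H_m$ be the diagonal matrix of the $m$-th normalized Hermite coefficients of these $n$ functions. Every $Q^{\circ m}$ is positive semidefinite, so
$$\mathbb E\phi\phi^T=\sum_{m\ge0}H_mQ^{\circ m}H_m\succeq\frac12\sum_{m\ge m_0}H_m^2.$$
A diagonal entry of the last sum is the squared Gaussian $L^2$ distance from $\sigma(\lambda\,\cdot+b)$ to the polynomials of degree below $m_0$. It is positive, since the function is bounded and not almost everywhere constant. It is continuous in $(\lambda,b)$ by dominated convergence, and periodic in $b$. By compactness it is at least $c$.

For $k>1$, the induction hypothesis shows that the vector of pre-activations has covariance $\succeq cI$. Write it as $\xi'+\sqrt c\,\xi$, with $\xi$ standard Gaussian and independent of $\xi'$. Given $\xi'$, the coordinates of $\phi$ are independent, and their variances are bounded below by (F1). This gives the required bound. ∎

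### A.2 Proof of Theorem 1

There are at most $d^2$ samples in total. Apply Lemma 1 to each sample, and Lemma 2 to each run and to each pair of samples. Except with probability $O(\delta)$, all conclusions hold and all margins at all samples are at least $\mu$. Here we used $d^3\mu=\delta^2$.

*Step 1 of the algorithm finds a point.* Suppose $i\ge2$, and condition on the samples and on the earlier layers. By Lemma 2, the target pre-activation at a sample has variance at least $c$ given its values at the preceding samples of the run. By (F1), it is within $\theta$ of an odd integer with conditional probability at least $c\theta$.

If $i=1$, condition instead on the target row $w$. W.o.p. $|w|\asymp1$ and its entries are $O(L/\sqrt{d_0})$. The Berry–Esseen theorem gives $\Pr[w\cdot x\in[2,3]]\ge c$. The density of $w\cdot x$ is symmetric and log-concave, so it is at least $c$ on $[-2,2]$. Each sample therefore succeeds independently with probability at least $c\theta$.

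In both cases a run fails with probability at most $\exp(-c\theta d/L^2)=\exp(-cq/L^4)$, which is negligible.

*The directions have the right sizes.* If $F$ is a subspace of codimension at most $Cq+1$, then at any sample
$$\|J^{(k)}\Pi_F\|_F^2\ge\|J^{(k)}\|_F^2-(Cq+1)\|J^{(k)}\|^2\ge cd_k,\tag{6}$$
because $q\le d_0/L$.

For a fixed sample, neither $E$ nor $J^{(i-1)}$ depends on the target row. So (6) and (F3) give $|p|\ge c$ w.o.p. This holds at all samples at once, and hence at the selected one. Thus $|v|\le C$, and the gradient bounds give $|a_2|\le C\sqrt d$.

The vector $\xi$ is fresh, and $u$ is orthogonal to the target gradient. Hence (6) and (F3) give $|a_1|=|J^{(i)}u|\asymp\theta\sqrt d$. By Gaussian tail bounds, w.o.p. every coordinate of $u$ is $O(L\theta)$, and so is $\nabla z\cdot u$ for every pre-activation $z$ in layers $1,\dots,i$.

*The states are constant.* The set $\{x+tu+\zeta v:|t|\le2,\ |\zeta|\le2\theta\}$ contains the proposed window and lies in the domain. We argue by induction on the layer. If the earlier states are constant on this set, each pre-activation is affine on it. A non-target neuron with margin below $\gamma$ is then constant, since $u,v\in E$. Any other moves by at most $CL\theta\le\gamma/2$. Since $\gamma/2\ge\mu$, we obtain a window satisfying part 1.

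Finally, $|a_0-h^{(i)}(x)|\le1+C\theta\sqrt d=o(\sqrt d)$. Lemmas 1 and 2 now give the bound on $a_0$ and part 3. ∎

### A.3 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* The matrix $AA^\dagger$ is the orthogonal projection onto the range of $A$. Its trace is at most $d_0$, and Cauchy–Schwarz gives $(A_jv)^2\le\lambda_j|Av|^2$. Thus $\mathrm{SIR}(v)+1\le1/(1-\lambda_j)$. Since $\arctan y\ge\pi y/4$ on $[0,1]$, the value (2) is at most
$$1-\tfrac2\pi\arctan\sqrt{1-\lambda_j}\le1-\tfrac12\sqrt{1-\lambda_j}\le\tfrac12(1+\lambda_j).\qquad∎$$

*Proof of Theorem 2.* We use the well-known fact that sign flips change a ReLU layer only by a linear term (see, e.g., [6]). Give the attacker the rows $\hat W_l=s_lW^{(1)}_l$ and also the output weights $w_l$. By symmetry, the signs remain independent and uniform given these data.

Put $m=\sum_ls_lw_l\hat W_l\in\mathbb R^{d_0}$. Away from the known boundaries of the hidden neurons,
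$$\nabla z^{(2)}=\tfrac{1-\alpha}2\sum_lw_l\operatorname{sgn}\big(\omega(\hat W_lx)\big)\hat W_l+\tfrac{1+\alpha}2\,m.$$
The output without wraparound is
$$\tfrac{1-\alpha}2\sum_lw_l|\hat W_lx|+\tfrac{1+\alpha}2\,m\cdot x.$$
Let both oracles replace $m$ by its rounding $\tilde m$ to $(\varepsilon/d_0)\mathbb Z^{d_0}$. They are then accurate to $\varepsilon$, and depend on the signs only through $\tilde m$.

Each coordinate of $m$ has second moment at most $C$. An integer-valued variable of mean absolute value $B$ has entropy $O(\ln(2+B))$. Hence $H(\tilde m)\le Cd_0\ln(d/\varepsilon)$.

Let $I_l=I(s_l;\tilde m\mid w,\hat W)$. Independence of the signs gives $\sum_lI_l\le H(\tilde m)$. By Pinsker's inequality, any guess for $s_l$ is correct with probability at most $\frac12+\sqrt{I_l/2}$. Averaging over $l$ and using concavity of the square root completes the proof. ∎

### A.4 Proof of Theorem 3

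*Part 1.* In states $m$ and $m-1$, neuron $l$ outputs $z_l-m$ and $\alpha(z_l-m)$ respectively. Let $\Gamma^\pm$ be the coefficient of this output in $f$, under the deeper states used on side $\pm$. Up to sign,
$$D^\pm=(1-\alpha)\,\Gamma^\pm\big(U_l-m+tV_l+\zeta Z_l+y^\pm(\zeta)Y_l\big).\tag{7}$$
Both $\Gamma^\pm$ and $V_l$ are nonzero because $D^\pm$ are traces. The two brackets coincide at $\zeta=\Delta$ by (3), so the roots agree there.

*Part 2.* A trace has the form $\psi\cdot(U+tV+\zeta Z+y^\pm(\zeta)Y)+\psi_0$, where $\psi\cdot V\ne0$ and $\psi,\psi_0$ do not depend on $Y$. Its root is affine in $Y$. Replacing $Y$ by $Y+\tau V$ decreases the root by $\tau y^\pm(\zeta)$. By (3), this replacement changes $R_{D^+}(-\Delta)-R_{D^-}(-\Delta)$ by exactly
$$-2(1+\alpha)\tau.\tag{8}$$
So this difference vanishes only on a hyperplane. There are countably many choices of the four patterns.

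*Part 3.* Each piece is the scalar (4) minus an even integer. Hence $P^+-P^-\equiv(1-\alpha)(\Delta-\zeta)Y\pmod 2$. ∎

### A.5 Proof of Theorem 4

Condition on layers $1,\dots,i$ and on the attacker's coins, assuming the conclusions of Theorem 1 and (F2). The later weights remain independent Gaussians. For a given window, the *pattern at $t$ on side $\pm$* is the one obtained by feeding
$$a_0+ta_1+y^\pm(0)e_j\tag{9}$$
into layer $i+1$. For $|t|\le1$, this vector has norm at least $c\sqrt d$.

**Step 1: The measurements are accurate.** The finest grids give $O(Nq/\delta)=O(d^2/\delta)$ vectors (9). Let $\mathcal E$ be the event that (F2) holds and that all later neurons have margin at least $\mu$ at all these vectors. By Lemma 1, $\mathcal E$ fails with probability $O(d^3\mu/\delta)=O(\delta)$.

Assume $\mathcal E$. At the three queries of a measurement, $h^{(i)}$ is within $C\kappa\sqrt d$ of (9). By induction over the layers, later pre-activations move by at most $C\kappa\sqrt d\le\mu/2$. The three queries thus share the pattern at $t$, and every neuron of the network has margin at least $\kappa$ there.

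A second induction, using (F2), bounds the oracle's accumulated error in each layer by $C\sqrt d\,\varepsilon<\kappa$. So the errors change no state. The measured coefficients are therefore within $\varepsilon'=C\sqrt d\,\varepsilon/\kappa$ of those of the true piece, which are $O(\sqrt d)$.

Our hypothesis on $\varepsilon$ reads $\varepsilon\le\eta\kappa\nu^2/d^2$. In particular $\varepsilon'\le\nu/4$, so each kept difference approximates a trace with $|\partial_tD|\ge\nu/2$. Its roots at $\pm\Delta$ have error at most
$$C\sqrt d\,\varepsilon'/\nu^2\le\eta/2.\tag{10}$$

If $i=r$, the measured difference at $(0,\pm\Delta)$ has error at most $C\varepsilon'\le\eta$. By part 3 of Theorem 3, the correct sign passes. The wrong sign passes only if $2(1+\alpha)Y$ is within $2\eta$ of an even integer, which has probability $O(\eta\sqrt d)=O(\delta)$. From now on, let $i<r$.

**Step 2: A wrong sign is unlikely.** Almost surely $V\ne0$. Write $Y=Y_\perp+\tau V/|V|$ with $Y_\perp\perp V$. Condition on $U,V,Z,Y_\perp$ and on the layers after $i+1$. Then $\tau\sim\mathcal N(0,g_{i+1}^2/d)$. W.o.p. $|V|\le C\theta\sqrt d\le1$ and $|\tau|\le1$.

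In that case every pattern measured in this window occurs on one of the two segments
$$z^{(i+1)}\in\big\{U+y^\pm(0)Y_\perp+\lambda V/|V|:\ |\lambda|\le2\big\}.$$
These segments do not depend on $\tau$.

On a subinterval where the earlier states are constant, each pre-activation is affine in $\lambda$ with slope $O(1)$. It therefore changes state $O(1)$ times. Each layer multiplies the number of subintervals by at most $Cd$, so the segments carry $O(d^r)$ patterns.

This leaves $O(d^{4r})$ pairs of traces. For each pair, (8) shows that $R_{D^+}(-\Delta)-R_{D^-}(-\Delta)$ is affine in $\tau$, with slope of absolute value $2(1+\alpha)/|V|\ge2$. It lies in $[-2\eta,2\eta]$ with probability $O(\eta\sqrt d)$.

On $\mathcal E$, by (10), a wrong answer requires such a pair in some window. The total probability is $O(Nd^{4r+1/2}\eta)=O(\delta)$.

**Step 3: Some neurons cross on both sides.** For each neuron $l$ of layer $i+1$, with bias $b_l$, fix the even integer $m_l$ with $1\le m_l-b_l<3$. For a window and a small constant $c_1$, consider the event
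$$|U_l-m_l|\le c_1\theta/4,\qquad c_1\theta\le|V_l|\le L\theta.\tag{11}$$
We have $\operatorname{Var}U_l\asymp1$ and $\operatorname{Var}V_l\asymp\theta^2$. The first condition therefore has probability $\asymp\theta$.

Let $\rho$ be the correlation of $U_l$ and $V_l$. Given $U_l-b_l=w\in[\frac12,4]$, the variable $V_l$ is Gaussian, possibly degenerate, with second moment
$$\operatorname{Var}(V_l)\left(\frac{\rho^2w^2}{\operatorname{Var}U_l}+1-\rho^2\right)\asymp\theta^2.$$
The Paley–Zygmund inequality gives $|V_l|\ge c_1\theta$ with conditional probability at least $3/16$ if $c_1$ is small. Markov's inequality bounds the conditional probability of $|V_l|>L\theta$ by $O(L^{-2})$. So (11) has probability at least $c\theta$.

By part 3 of Theorem 1, the values of $U_l$ in two windows have a bounded joint density. Hence (11) holds in both with probability $O(\theta^2)$. Since $N\theta\to0$, the Bonferroni inequality shows that (11) holds in some window with probability at least $cN\theta$.

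Call $l$ a *witness* if this happens and $|Y_l|\le c_1\theta/4$. The last event is independent of the others and has probability at least $c\theta\sqrt d$. By (5), the expected number $M$ of witnesses satisfies
$$M\ge c\,d\cdot N\theta\cdot\theta\sqrt d\ge cL^2.$$
Different rows are independent, so by the Chernoff bound there are at least $M/2$ witnesses w.o.p.

For a witness, take the first window satisfying (11). On side $\pm$, its pre-activation crosses $m_l$ at
$$t^\pm=\frac{m_l-U_l-y^\pm(0)Y_l}{V_l}\in\left[-\tfrac12,\tfrac12\right].$$
It crosses no other integer for $|t|\le1$.

**Step 4: Some witness is visible on the grid.** Call a witness *usable at level $n$* if the following hold on both sides.

- (a) No other neuron after layer $i$ changes state for $|t-t^\pm|\le2^{-n}$.
- (b) Under the deeper states at $t^\pm$, the coefficient in (7) satisfies $|\Gamma^\pm|\ge\delta/\sqrt d$.

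Condition on row $l$ alone, assuming that it is a witness. This fixes the window and $t^\pm$, and leaves all other later rows independent. Omitting one row does not affect the proof of Lemma 1. So w.o.p. every later hidden layer has output norm at least $c\sqrt d$ at $t^\pm$.

For (a), consider the first layer in which another neuron changes state. Its input is continuous in $t$, and affine on each side of $t^\pm$ within the interval. The two velocity vectors are obtained by propagating $a_1$ through the states at $t^\pm$, with $l$ in either of its two states. They depend only on the earlier layers. Their norms are $O(\theta\sqrt d)$ by (F2) and $|V_l|\le L\theta$.

Hence w.o.p. every pre-activation of this layer has speed $O(L\theta)$. It can change state only if its margin at $t^\pm$ is $O(L\theta2^{-n})$. By (F1) and a union bound over all later neurons, (a) fails with probability $O(dL\theta2^{-n})=O(q2^{-n})$, plus a negligible term.

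For (b), propagate the unit vector $e_l$ forward through the states at $t^\pm$. Let $\chi$ be the vector entering some hidden layer, and condition on the earlier layers. By (F1), each neuron has slope $1$ with probability at least some $c_2>0$. For small $c_3$, its row has inner product with $\chi$ of size at least $c_3|\chi|/\sqrt d$ with probability at least $1-c_2/2$.

Both events hold with probability at least $c_2/2$, independently across the layer. So w.o.p. each hidden layer shrinks the norm by at most a constant factor. The output row then makes $\Gamma^\pm$ Gaussian with variance at least $c/d$. Thus (b) fails with probability $O(\delta)$.

The expected number of unusable witnesses is therefore $O(M(q2^{-n}+\delta))$. By Markov's inequality and Step 3,
$$\Pr[\text{no witness is usable at level }n]=O(q2^{-n}+\delta).\tag{12}$$

**Step 5: Termination and cost.** Assume $\mathcal E$, and let $l$ be usable at level $n$. The margin condition keeps $t^\pm$ off the grid. So on each side, $t^\pm$ lies between two neighboring grid points whose patterns differ only in the state of $l$.

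By (7), the two resulting traces have slopes in $t$ of size at least $(1-\alpha)c_1\theta\delta/\sqrt d\ge2\nu$. Both are kept. Their roots at $\zeta=\Delta$ agree by Theorem 3, so the measured roots are within $\eta$ by (10). The algorithm therefore stops by level $n$.

At the last level, (12) is $O(\delta)$. Together with Step 2, this proves correctness. None of the exceptional events depends on the oracle's errors, so the conclusion holds for all $\varepsilon$-oracles at once.

Level $n$ costs $O(N2^n)$ queries and is reached with probability $O(q2^{-n}+\delta)$. Summing over the $O(L)$ levels gives an expected cost of $O(NqL)$. Since $Nq\le q+\sqrt d\,L^6/q$, this is
$$O\big(d^{1/4}L^4+\sqrt d\,L^8/d_0\big).$$
All grids have polynomial size, so the running time is polynomial. Finally, if $d_0\ge d^{1/4}L^4$, then $q=d^{1/4}L^3$ and $N=1$. ∎
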